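# Active scenarios in sequential characterizations of robust optimal solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust optimal solutions of uncertain convex programs on a reflexive space, with concave dependence on the uncertain parameter, are characterized by sequences of scenarios and of subgradients at nearby points. We determine when the scenarios can be chosen asymptotically worst-case at the points where the subgradients are taken. Without semicontinuity in the parameter, this is possible for all programs exactly when the convex uncertainty set is bounded and finite-dimensional. For closed sets and upper semicontinuous dependence, it is possible exactly when the set is weakly compact, or the set is bounded and the perturbation space is reflexive. For a nonreflexive perturbation space and 1-Lipschitz dependence, we also study the largest unavoidable gap. For bounded convex subsets of $L^1$ of a probability space that are closed in measure, it equals the modulus of uniform integrability. Over general Banach spaces, it is equivalent neither to De Blasi's measure of weak noncompactness nor to the measure given by distances in the bidual.

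*2020 Mathematics Subject Classification.* 90C25, 90C46, 90C17, 46B10.

*Key words and phrases.* Robust convex optimization, sequential optimality conditions, active scenario, weak compactness, uniform integrability.

## 1. Introduction

In robust optimization a decision is judged by its worst scenario, so one expects optimality conditions to involve worst scenarios. We examine this expectation for the uncertain program

$$(UP_\phi)\qquad \inf_{x\in X}\phi_u(x,0),\qquad u\in\mathcal U,$$

and its robust counterpart

$$(RP_\phi)\qquad \inf_{x\in X}\Phi(x,0),\qquad \Phi:=\sup_{u\in\mathcal U}\phi_u .$$

Throughout, $X\neq\{0\}$ is a reflexive Banach space, the perturbation space $Y$ is a Banach space, and $\mathcal U$ is a nonempty convex subset of a Banach space $Z$. The family $\phi=(\phi_u)$ is called *admissible* if every $\phi_u:X\times Y\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $u\mapsto\phi_u(x,y)$ is concave for every $(x,y)$. A *robust optimal solution* is a minimizer of $\Phi(\cdot,0)$ with finite value.

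Extending work of Boţ, Csetnek and Wanka [5], Sisarat, Wangkeeree and Lee [18, Theorem 3.3] proved the following for admissible families. A point $a$ with $\Phi(a,0)<+\infty$ is a robust optimal solution if and only if there are $u_n\in\mathcal U$ and $(x_n^*,y_n^*)\in\partial\phi_{u_n}(x_n,y_n)$ with

$$\|x_n^*\|\to0,\qquad (x_n,y_n)\to(a,0),\qquad \phi_{u_n}(x_n,y_n)-\langle y_n^*,y_n\rangle\to\Phi(a,0).\tag{1.1}$$

We call such a sequence a *certificate* for $a$. Their theorem needs neither compactness of $\mathcal U$ nor upper semicontinuity in $u$. When both are present, the argument in [18, Remark 3.2] gives more, namely $\phi_{u_n}(x_n,y_n)=\Phi(x_n,y_n)$. The scenario $u_n$ is then *active* at the point where the subgradient is taken.

How much of this additional conclusion survives without the two hypotheses? To make the question precise, put

$$\operatorname{gap}(\phi,a):=\inf\ \liminf_{n\to\infty}\big[\Phi(x_n,y_n)-\phi_{u_n}(x_n,y_n)\big]\in[0,+\infty],$$

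where the infimum is over all certificates for $a$. By a diagonal argument, the gap is zero exactly when the bracket tends to zero along some certificate. This matters when (1.1) serves as a stopping criterion. If the gap is positive, a method that uses asymptotically worst scenarios at its current iterates cannot generate a certificate.

The closest results concern the subdifferential of a supremum. Correa, Hantoute and López [9] use exact subgradients at nearby points, with indices that are almost active at the *reference* point. They obtain exactly active indices under compactness and upper semicontinuity [10], and treat general families by compactifying the index set and adding new functions [11]. Further formulas for arbitrary families are due to Pérez-Aros [16] and to Caro and Hantoute [8]. For an equicontinuous family, almost activity passes from the reference point to nearby points. Perturbation functions, however, are typically extended-valued. We know of no earlier characterization of the uncertainty sets for which the gap vanishes, and of no computation of its size.

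We prove the following.

* The gap vanishes for all admissible families if and only if $\mathcal U$ is bounded and finite-dimensional (Theorem 3.1).
* For closed $\mathcal U$, it vanishes for all admissible families that are upper semicontinuous in $u$ if and only if $\mathcal U$ is weakly compact, or $\mathcal U$ is bounded and $Y$ is reflexive (Theorem 3.2).
* For nonreflexive $Y$, closed bounded $\mathcal U$ and families that are 1-Lipschitz in $u$, the largest gap lies between two geometric quantities (Theorem 4.1). We compute it for two classes of subsets of $L^1$ (Theorem 4.2), and show that it differs essentially from the two standard measures of weak noncompactness (Theorem 4.3). We do not obtain a closed formula for an arbitrary set.

Section 2 contains notation and tools. The two characterizations are proved in Section 3, and the size of the gap is studied in Section 4.

## 2. Preliminaries

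All spaces are real, and products carry the Euclidean product norm. We write $E=X\times Y$, $w=(x,y)$, $\bar w=(a,0)$, $w_n=(x_n,y_n)$ and $w_n^*=(x_n^*,y_n^*)$. The closed unit ball of $Z$ is $B_Z$. The symbols $f^*$, $\partial f$ and $\partial_\varepsilon f$ denote the conjugate, the subdifferential and the $\varepsilon$-subdifferential of $f$.

An admissible family is *upper semicontinuous* if each function $u\mapsto\phi_u(w)$ is norm upper semicontinuous on $\mathcal U$. In this case $\operatorname{dom}\phi_u$ does not depend on $u$. Indeed, if $\phi_v(w)=+\infty$, concavity gives the value $+\infty$ on the open segment between $u$ and $v$, and semicontinuity gives it at $u$. An admissible family is *nonexpansive* if
$$\phi_u(w)\le\phi_v(w)+\|u-v\|\qquad(u,v\in\mathcal U,\ w\in E).$$
Such families are upper semicontinuous. With $X$ and $Y$ fixed, we set

$$\Gamma(\mathcal U):=\sup\{\operatorname{gap}(\phi,a):\ \phi\text{ nonexpansive},\ a\text{ a robust optimal solution}\}.$$

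Evaluating the subgradient inequality at $\bar w$ shows that every certificate satisfies

$$\phi_{u_n}(\bar w)\to\Phi(\bar w).\tag{2.1}$$

A *supporting sequence* at $a$ is a sequence of continuous affine functions
$$\ell_n(x,y)=\alpha_n+\langle p_n^*,x-a\rangle+\langle q_n^*,y\rangle$$
with $\|p_n^*\|\to0$ and $\alpha_n\to\Phi(\bar w)$. In this language, the necessity part of [18, Theorem 3.2] gives the following.

**Theorem 2.1.** [18] *If $\phi$ is admissible and $a$ is a robust optimal solution, then there are $\bar u_n\in\mathcal U$ and a supporting sequence with $\ell_n\le\phi_{\bar u_n}$.*

We use Borwein's refinement [4] of the Brøndsted–Rockafellar theorem in the form below.

**Lemma 2.1.** *Let $f$ be a proper lower semicontinuous convex function on a Banach space, let $\varepsilon>0$ and let $\bar v^*\in\partial_\varepsilon f(\bar v)$. There are $v$, $v^*\in\partial f(v)$ and $|\lambda|\le\sqrt\varepsilon$ such that*
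$$\|v-\bar v\|+|\langle\bar v^*,v-\bar v\rangle|\le\sqrt\varepsilon,\qquad \|v^*-(1+\lambda)\bar v^*\|\le\sqrt\varepsilon,\qquad |f(v)-f(\bar v)|\le\varepsilon+\sqrt\varepsilon .$$

*Proof.* Apply Ekeland's principle to $h=f-\bar v^*$ with the equivalent norm $N=\|\cdot\|+|\langle\bar v^*,\cdot\rangle|$. We obtain a minimizer $v$ of $h+\sqrt\varepsilon N(\cdot-v)$ with $N(v-\bar v)\le\sqrt\varepsilon$ and $h(\bar v)-\varepsilon\le h(v)\le h(\bar v)$. The sum rule gives $v^*$ and $\lambda$. □

**Lemma 2.2.** *If $Y$ is not reflexive, there is a linear map $T:\ell_1\to Y$ with $\|T\|\le2$ that maps the positive cone $\ell_1^+$ homeomorphically onto a closed set.*

*Proof.* Take $e^*\in Y^*$ of norm one. The set $\{y:\langle e^*,y\rangle=1,\ \|y\|\le2\}$ contains a translate of a ball of the nonreflexive space $\ker e^*$. A bounded set that is bounded away from zero and is not relatively weakly compact contains a basic sequence [1, Theorem 1.5.6]. Choose such a sequence $(e_k)$ in our set and put $Ts=\sum_k s_ke_k$. This map is injective.

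Suppose that $s^m\in\ell_1^+$ and $Ts^m\to y$. Then $y=\sum_k s_ke_k$, where $s_k=\lim_m s_k^m\ge0$. Applying $e^*$ gives $\sum_ks_k=\lim_m\sum_ks_k^m$. Hence $s\in\ell_1^+$, and $\|s^m-s\|_1\to0$ by Scheffé's lemma. □

**Lemma 2.3.** [7] *Let $\mu$ be a probability measure. If a collection of bounded convex subsets of $L^1(\mu)$, each closed for convergence in measure, has the finite intersection property, then it has a common point.*

For closed bounded $\mathcal U$, the two standard measures of weak noncompactness are
$$\omega(\mathcal U)=\inf\{r:\ \mathcal U\subseteq W+rB_Z,\ W\subseteq Z\text{ weakly compact}\},\qquad \operatorname{wk}(\mathcal U)=\sup_{\zeta\in\overline{\mathcal U}^{\,w^*}}\operatorname{dist}(\zeta,Z),$$
where the closure is taken in $Z^{**}$. The first is due to De Blasi [12]; see [2] for a comparison of the two. Let $\omega_0(\mathcal U)$ be defined like $\omega(\mathcal U)$, but with $W\subseteq\mathcal U$. Finally, put
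$$\theta(\mathcal U):=\sup_{(C_j)}\ \inf_{u\in\mathcal U}\ \lim_{j\to\infty}\operatorname{dist}(u,C_j),$$
where $(C_j)$ ranges over the decreasing sequences of nonempty convex subsets of $\mathcal U$.

**Lemma 2.4.** *If $\mathcal U$ is closed, bounded and not weakly compact, then $\theta(\mathcal U)>0$.*

*Proof.* By Šmulian's theorem [13, V.6.2], there are decreasing nonempty closed convex sets $C_j^0\subseteq\mathcal U$ with empty intersection. If $\theta(\mathcal U)=0$, we can successively choose $v_m$ so that $C_j^m:=C_j^{m-1}\cap(v_m+2^{-m}B_Z)$ is nonempty for every $j$. The closed sets $C_m^m$ decrease and their diameters tend to zero. Their common point lies in every $C_j^0$, a contradiction. □

## 3. Sequential optimality conditions with asymptotically active scenarios

We first describe a way to construct certificates. It uses the fact that subtracting a function of $u$ alone changes the active scenarios but leaves every $\partial\phi_u$ unchanged.

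Let $V\subseteq\mathcal U$ be nonempty and convex, and let $b:V\to[0,+\infty)$ be convex. We call $(V,b)$ *tame* if $\operatorname{dom}\phi_u$ is independent of $u\in V$ and every collection of sets of the form

$$\{u\in V:\ \phi_u(w)-b(u)\ge\alpha\},\qquad w\in E,\ \alpha\in\mathbb R,\tag{3.1}$$

that has the finite intersection property has a common point.

**Lemma 3.1.** *Let $\phi$ be admissible and let $a$ be a robust optimal solution. Let $(V_n,b_n)$ be tame pairs, and put $\Psi_n=\sup_{u\in V_n}(\phi_u-b_n(u))$. If $\ell_n\le\Psi_n$ for some supporting sequence, then $a$ has a certificate with*
$$\Psi_n(w_n)\le\phi_{u_n}(w_n)\qquad\text{and}\qquad\phi_{u_n}(w_n)\to\Phi(\bar w).$$

*Proof.* Since $\ell_n\le\Psi_n\le\Phi$, the lower semicontinuous convex function $\Psi_n$ is proper and $\Psi_n(\bar w)\to\Phi(\bar w)$. Moreover, $(p_n^*,q_n^*)\in\partial_{\varepsilon_n}\Psi_n(\bar w)$ for $\varepsilon_n=\Phi(\bar w)-\alpha_n+1/n$. Lemma 2.1 gives $w_n^*\in\partial\Psi_n(w_n)$ with

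$$w_n\to\bar w,\qquad\|x_n^*\|\to0,\qquad\langle w_n^*,w_n-\bar w\rangle\to0,\qquad\Psi_n(w_n)\to\Phi(\bar w).\tag{3.2}$$

Fix $n$ and let $\ell=\Psi_n(w_n)+\langle w_n^*,\cdot-w_n\rangle$, so that $\ell\le\Psi_n$. We claim that the sets
$$L(w,\delta)=\{u\in V_n:\ \phi_u(w)-b_n(u)\ge\ell(w)-\delta\},\qquad w\in E,\ \delta>0,$$
have the finite intersection property. It suffices to consider one $\delta$ and points $w^1,\dots,w^k$ of the common domain. If the corresponding sets had no common point, the theorem of the alternative for finitely many concave inequalities [14] would give convex weights $\lambda_i$ with
$$\sum_i\lambda_i\big(\phi_u(w^i)-b_n(u)-\ell(w^i)+\delta\big)\le0\qquad\text{for all }u\in V_n.$$
Then $\Psi_n\le\ell-\delta$ at $\sum_i\lambda_iw^i$, which is impossible.

Tameness now gives $u_n\in V_n$ with $\phi_{u_n}-b_n(u_n)\ge\ell$ on $E$. By the definition of $\Psi_n$, equality holds at $w_n$. Hence $w_n^*\in\partial\phi_{u_n}(w_n)$ and $\phi_{u_n}(w_n)=\Psi_n(w_n)+b_n(u_n)$. Evaluating the inequality at $\bar w$ gives
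$$0\le b_n(u_n)\le\Phi(\bar w)-\Psi_n(w_n)+\langle w_n^*,w_n-\bar w\rangle\to0 .$$
Thus $\phi_{u_n}(w_n)\to\Phi(\bar w)$. Since (3.2) also gives $\langle y_n^*,y_n\rangle\to0$, condition (1.1) holds. □

This lemma settles the question under the hypotheses of [18].

**Theorem 3.1.** *The following statements are equivalent:*

(i) *$\operatorname{gap}(\phi,a)=0$ for every admissible family and every robust optimal solution $a$;*

(ii) *$\operatorname{gap}(\phi,a)<+\infty$ for every admissible family and every robust optimal solution $a$;*

(iii) *$\mathcal U$ is bounded and spans a finite-dimensional subspace.*

*Proof.* The implication (i)⇒(ii) is trivial.

[(ii)⇒(iii)]. Suppose that (iii) fails. Then some linear functional $\lambda$ on $Z$ is unbounded above on $\mathcal U$. If $\mathcal U$ is unbounded, the uniform boundedness principle provides a continuous one. Otherwise, choose linearly independent $v_k\in\mathcal U$ and extend $\lambda(v_k)=k$ linearly.

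Take $\xi\in X^*\setminus\{0\}$ and define

$$\phi_u(x,y)=\begin{cases}\xi(x)+\min\{\lambda(u)\xi(x)^2,\ \lambda(u)\},&|\xi(x)|\le1,\\+\infty,&\text{otherwise.}\end{cases}\tag{3.3}$$

This expression is concave in $u$. On its domain it equals $\xi(x)+\lambda(u)\xi(x)^2$ if $\lambda(u)\ge0$, and $\xi(x)+\lambda(u)$ if $\lambda(u)<0$. So the family is admissible.

We have $\Phi(x,y)=0$ when $\xi(x)=0$, and $\Phi(x,y)=+\infty$ otherwise. Thus $a=0$ is a robust optimal solution. Where $\xi(x)=0$, the only subgradient of $\phi_u$ is $(\xi,0)$. Every certificate therefore has $\xi(x_n)\ne0$ for all large $n$, and $\operatorname{gap}(\phi,0)=+\infty$.

[(iii)⇒(i)]. Fix $v$ in the relative interior $\operatorname{ri}\mathcal U$, and put $s_n=1/(n+1)$ and $V_n=(1-s_n)\overline{\mathcal U}+s_nv$. These are compact convex subsets of $\operatorname{ri}\mathcal U$. By concavity, each function $u\mapsto\phi_u(w)$ is either identically $+\infty$ or finite and continuous on $\operatorname{ri}\mathcal U$. Hence $(V_n,0)$ is tame.

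Let $\ell$ be a continuous affine minorant of $\phi_v$, and take $(\ell_n)$ from Theorem 2.1. Concavity gives
$$\Psi_n\ge(1-s_n)\Phi+s_n\ell\ge(1-s_n)\ell_n+s_n\ell .$$
The functions on the right form a supporting sequence. The certificate from Lemma 3.1 satisfies
$$\phi_{u_n}(w_n)\le\Phi(w_n)\le\frac{\phi_{u_n}(w_n)-s_n\ell(w_n)}{1-s_n},$$
and both outer terms tend to $\Phi(\bar w)$. □

For bounded $\mathcal U$, the family (3.3) depends discontinuously on $u$. To obtain positive gaps with Lipschitz dependence, we restrict the points at which subgradients exist.

Let $I$ be a countably infinite set. Denote by $P$ the set of nonnegative arrays $p=(p_{t,i})_{t\in I,\,i\in\mathbb N}$ such that
$$m_t(p):=\sum_ip_{t,i}\le1\qquad(t\in I),$$
with the topology of $\ell_1$-convergence in each row. Let $\mathbf 1_{t,i}$ be the array with a single entry $1$, at position $(t,i)$. Given $D\subseteq P$, we call the row $t$ *free* at $p\in D$ if there is $s>0$ such that $p+s\mathbf 1_{t,i}\in D$ for all $i$. We call $p$ *saturated* if only finitely many rows are free at $p$.

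**Lemma 3.2.** *Let $Y$ be nonreflexive, let $\mathcal U$ be closed and bounded, and let $D\subseteq P$ be closed and convex with $0\in D$. Let $g:D\times\mathcal U\to\mathbb R$ be convex and continuous in $p$, and concave and 1-Lipschitz in $u$. Assume that*

$$\lim_{i\to\infty}g(p+s\mathbf 1_{t,i},u)=g(p,u)\tag{3.4}$$

*whenever $u\in\mathcal U$, $p\in D$, $s>0$ and $p+s\mathbf 1_{t,i}\in D$ for all $i$. Then*
$$\Gamma(\mathcal U)\ \ge\ \Delta:=\inf_{p\text{ saturated}}\ \sup_{u\in\mathcal U}g(p,u)-\sup_{u\in\mathcal U}g(0,u).$$

*Proof.* Fix a bijection $\nu:I\to\mathbb N$ and identify $\ell_1$ with $\ell_1(I\times\mathbb N)$. By Lemma 2.2, the map $Sp=T\big((4^{-\nu(t)}p_{t,i})_{t,i}\big)$ is an affine homeomorphism of $D$ onto a closed convex subset of $Y$.

Let $\kappa>0$. Ekeland's principle gives $u_0\in\mathcal U$ with $g(0,u)\le g(0,u_0)+\kappa\|u-u_0\|$ on $\mathcal U$. Define
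$$\phi_u(x,Sp)=g(p,u)-2\kappa\|u-u_0\|-\sum_t2^{-\nu(t)}m_t(p)\qquad(p\in D),$$
and $\phi_u(x,y)=+\infty$ for $y\notin S(D)$. The family $\phi/(1+2\kappa)$ is nonexpansive. Since $\phi$ does not depend on $x$, the point $a=0$ is a robust optimal solution. Moreover,

$$\Phi(0,0)=g(0,u_0),\qquad\phi_u(0,0)\le\Phi(0,0)-\kappa\|u-u_0\|.\tag{3.5}$$

Suppose that $(x^*,y^*)\in\partial\phi_u(x,Sp)$ and that the row $t$ is free at $p$, with step $s$. The subgradient inequality gives
$$g(p+s\mathbf 1_{t,i},u)-g(p,u)-s2^{-\nu(t)}\ge-2s4^{-\nu(t)}\|y^*\|.$$
Letting $i\to\infty$, we obtain $2^{\nu(t)}\le2\|y^*\|$. So subgradients exist only at saturated points, whichever scenario is used.

Now take any certificate for $0$ and write $y_n=Sp_n$. Each $p_n$ is saturated, and $p_n\to0$. By (2.1) and (3.5), $u_n\to u_0$. Therefore
$$\phi_{u_n}(w_n)\to g(0,u_0)\le\sup_ug(0,u),$$
whereas
$$\Phi(w_n)\ge\sup_ug(p_n,u)-2\kappa\operatorname{diam}\mathcal U-o(1).$$
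It follows that $\Gamma(\mathcal U)\ge(\Delta-2\kappa\operatorname{diam}\mathcal U)/(1+2\kappa)$. Let $\kappa\to0$. □

Both of our choices of $g$ use the triangular pattern familiar from Wald's game of choosing the larger integer [19] and from James's criteria for weak compactness [15].

**Lemma 3.3.** *If $Y$ is nonreflexive and $\mathcal U$ is closed and bounded, then $\Gamma(\mathcal U)\ge\theta(\mathcal U)$.*

*Proof.* Let $(C_j)_{j\ge1}$ be a decreasing sequence of nonempty convex subsets of $\mathcal U$. Take $I=\mathbb N$ and $D=P$. Put $d_0=0$, $h_0=0$ and, for $j\ge1$,
$$d_j(u)=\operatorname{dist}(u,C_j),\qquad h_j(p)=\max_{t\le j}\sum_{i\le j}p_{t,i}.$$
Both sequences are nondecreasing and consist of continuous convex functions. Also $h_j\le1$ and $d_\infty:=\lim_jd_j\le\operatorname{diam}\mathcal U$. Define
$$g(p,u)=-\sum_{j\ge0}\big(1-h_j(p)\big)\big(d_{j+1}(u)-d_j(u)\big).$$
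For fixed $u$ the series converges uniformly in $p$, so $g(\cdot,u)$ is continuous and convex. Summation by parts gives
$$\sum_{j=0}^J(1-h_j)(d_{j+1}-d_j)=\sum_{j=1}^J(h_j-h_{j-1})d_j+(1-h_J)d_{J+1}.$$
The right side is a convex combination of $d_1,\dots,d_{J+1}$. Hence $g(p,\cdot)$ is concave and 1-Lipschitz.

Adding mass at $(t,i)$ leaves $h_j$ unchanged for $j<i$. It therefore changes $g(p,u)$ by at most $d_\infty(u)-d_i(u)$, which proves (3.4).

If $p$ is saturated, some row has mass one, so $h_j(p)\to1$. For $u\in C_J$ we have $d_j(u)=0$ for $j\le J$, and thus $g(p,u)\ge-(1-h_J(p))\operatorname{diam}\mathcal U$. Consequently $\sup_ug(p,u)=0$. Since $g(0,\cdot)=-d_\infty$, Lemma 3.2 gives $\Gamma(\mathcal U)\ge\inf_{\mathcal U}d_\infty$. □

We can now treat upper semicontinuous families without assuming compactness.

**Theorem 3.2.** *Let $\mathcal U$ be closed. The following statements are equivalent:*

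(i) *$\operatorname{gap}(\phi,a)=0$ for every upper semicontinuous admissible family and every robust optimal solution $a$;*

(ii) *$\mathcal U$ is weakly compact, or $\mathcal U$ is bounded and $Y$ is reflexive.*

*Proof.* [(i)⇒(ii)]. If $\mathcal U$ is unbounded, then (3.3) with a continuous $\lambda$ contradicts (i). If $\mathcal U$ is bounded but not weakly compact and $Y$ is nonreflexive, then $\Gamma(\mathcal U)>0$ by Lemmas 2.4 and 3.3. This again contradicts (i).

[(ii)⇒(i)]. Take $\bar u_n$ and $\ell_n$ from Theorem 2.1. If $\mathcal U$ is weakly compact, then $(\mathcal U,0)$ is tame, since the sets (3.1) are closed and convex. Lemma 3.1 gives a certificate with $\phi_{u_n}(w_n)=\Phi(w_n)$.

Suppose now that $\mathcal U$ is bounded and $Y$ is reflexive. We use partial conjugation, as in Rockafellar's treatment of saddle functions [17]. On $E^*\times Z$ define
$$H(w^*,u)=\phi_u^*(w^*)-\langle w^*,\bar w\rangle\quad(u\in\mathcal U),\qquad H(w^*,u)=+\infty\quad(u\notin\mathcal U).$$
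On the closed convex set $E^*\times\mathcal U$, this is the supremum of $\langle w^*,w-\bar w\rangle-\phi_u(w)$ over all $w$ in the common domain. So $H$ is proper, lower semicontinuous and convex.

We have $H\ge-\Phi(\bar w)$ and $H((p_n^*,q_n^*),\bar u_n)\le-\alpha_n$. Apply Lemma 2.1 with $\bar v^*=0$ at these approximate minimizers. Since $E$ is reflexive, we obtain
$$(w_n-\bar w,z_n^*)\in\partial H(w_n^*,u_n)\subseteq E\times Z^*$$
with $w_n\to\bar w$, $\|z_n^*\|\to0$, $\|x_n^*\|\to0$ and $H(w_n^*,u_n)\to-\Phi(\bar w)$. The subgradient inequality reads
$$\phi_u^*(w^*)-\langle w^*,w_n\rangle\ge\phi_{u_n}^*(w_n^*)-\langle w_n^*,w_n\rangle+\langle z_n^*,u-u_n\rangle\qquad(w^*\in E^*,\ u\in\mathcal U).$$
The infimum of the left side over $w^*$ is $-\phi_u(w_n)$. The choice $u=u_n$ then gives equality in the Young–Fenchel inequality, that is, $w_n^*\in\partial\phi_{u_n}(w_n)$. For arbitrary $u\in\mathcal U$ we get
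$$\phi_u(w_n)\le\phi_{u_n}(w_n)+\|z_n^*\|\operatorname{diam}\mathcal U.$$
Finally,
$$\phi_{u_n}(w_n)-\langle w_n^*,w_n-\bar w\rangle=-H(w_n^*,u_n)\to\Phi(\bar w).$$
As $\langle x_n^*,x_n-a\rangle\to0$, we have a certificate along which $\Phi(w_n)-\phi_{u_n}(w_n)\to0$. □

**Remark 3.1.** In [18, Theorem 3.3(iii)], the convergence of $x_n^*$ is weak\* convergence. Our results also hold for this larger class of certificates. The argument for (3.3) is unchanged, and (2.1) remains valid because weak\* convergent sequences are bounded.

## 4. The size of the gap under Lipschitz data uncertainty

In this section $\mathcal U$ is closed and bounded. By Theorem 3.2, $\Gamma(\mathcal U)=0$ when $Y$ is reflexive, so only nonreflexive $Y$ needs to be considered.

**Theorem 4.1.** *If $Y$ is nonreflexive and $\mathcal U$ is closed and bounded, then*
$$\theta(\mathcal U)\le\Gamma(\mathcal U)\le\omega_0(\mathcal U).$$

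*Proof.* The first inequality is Lemma 3.3. For the second, let $\mathcal U\subseteq W+rB_Z$ with $W\subseteq\mathcal U$ weakly compact. Given a nonexpansive family and a robust optimal solution, take $\bar u_n$ and $\ell_n$ from Theorem 2.1. The closed convex hull $V_n$ of $W\cup\{\bar u_n\}$ is weakly compact by Krein's theorem. Hence $(V_n,0)$ is tame, $\ell_n\le\Psi_n$ and $\Phi\le\Psi_n+r$. By Lemma 3.1 the gap is at most $r$. □

Let $\mu$ be a probability measure. For bounded $\mathcal U\subseteq L^1(\mu)$ put
$$\eta_M=\sup_{u\in\mathcal U}\int(|u|-M)_+\,d\mu,\qquad\eta(\mathcal U)=\lim_{M\to\infty}\eta_M .$$
The number $\eta(\mathcal U)$ is the *modulus of uniform integrability*. Markov's inequality and the estimate $\int_A|u|\,d\mu\le\eta_M+M\mu(A)$ give

$$\eta(\mathcal U)=\lim_{\delta\downarrow0}\ \sup\Big\{\int_A|u|\,d\mu:\ u\in\mathcal U,\ \mu(A)\le\delta\Big\}.\tag{4.1}$$

A set $\mathcal U$ of probability densities is *stable under truncation* if it contains $v=\min\{\max\{u,c\},M\}$ whenever $u\in\mathcal U$, $0\le c\le1\le M$ and $\int v\,d\mu=1$.

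**Theorem 4.2.** *Let $Y$ be nonreflexive, let $\mu$ be a probability measure, and let $\mathcal U\subseteq L^1(\mu)$ be closed, bounded and convex.*

(i) *If $\mathcal U$ is closed for convergence in measure, then $\Gamma(\mathcal U)=\eta(\mathcal U)$.*

(ii) *If $\mathcal U$ consists of probability densities and is stable under truncation, then $\Gamma(\mathcal U)=2\eta(\mathcal U)$.*

*Proof.* Write $\eta=\eta(\mathcal U)$.

*Lower bounds.* Choose inductively $M_k$ and $v_k\in\mathcal U$ so that the sets $A_k=\{|v_k|>M_k\}$ satisfy
$$\int_{A_k}|v_k|\,d\mu\ge\eta-1/k,\qquad\int_{A_k}|v_l|\,d\mu\le2^{-k}\quad(l<k).$$
This is possible because $\eta_M\ge\eta$ for every $M$, and $\mu\{|u|>M\}\to0$ uniformly on $\mathcal U$. The sets $F_k=A_k\setminus\bigcup_{l>k}A_l$ are disjoint, and $\liminf_k\int_{F_k}|v_k|\,d\mu\ge\eta$.

Put $G_j=\bigcup_{k\ge j}F_k$, so that $\mu(G_j)\to0$. Let $C_j$ be the convex hull of $\{v_k:k\ge j\}$, and let $f_j=\sum_{k\ge j}\operatorname{sgn}(v_k)\mathbf 1_{F_k}$. By (4.1), uniformly for $k\ge j$,
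$$\int f_jv_k\,d\mu\ge2\int_{F_k}|v_k|\,d\mu-\int_{G_j}|v_k|\,d\mu\ge\eta-o(1)\qquad(j\to\infty).$$
We have $|f_j|\le1$, and $\int f_ju\,d\mu\to0$ for each fixed $u$. Hence $\theta(\mathcal U)\ge\eta$.

In case (ii), for fixed $u\in\mathcal U$ and uniformly in $v\in C_j$,
$$\|v-u\|_1\ge2\int_{G_j}(v-u)\,d\mu\ge2\eta-o(1).$$
So $\theta(\mathcal U)\ge2\eta$. Both lower bounds now follow from Theorem 4.1.

*Upper bound in* (i). Let $\phi$ be nonexpansive, let $a$ be a robust optimal solution, and take $\bar u_n$ and $\ell_n$ from Theorem 2.1. Fix $M>0$ and put
$$\beta_n=\max\{M,|\bar u_n|\},\qquad b_n(u)=\int(|u|-\beta_n)_+\,d\mu=\|u\|_1-\int\min\{|u|,\beta_n\}\,d\mu .$$
The function $b_n$ is convex, vanishes at $\bar u_n$, and satisfies $0\le b_n\le\eta_M$ on $\mathcal U$.

Let $z_k\to z$ in measure, with $z_k,z\in\mathcal U$. Dominated convergence gives $\|z_k\|_1-\|z_k-z\|_1\to\|z\|_1$, the simplest case of the Brezis–Lieb lemma [6]. It also applies to the last integral in the formula for $b_n$. Thus

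$$b_n(z_k)-\|z_k-z\|_1\to b_n(z)\qquad(k\to\infty).\tag{4.2}$$

Since $\phi_{z_k}(w)\le\phi_z(w)+\|z_k-z\|_1$, the function $u\mapsto\phi_u(w)-b_n(u)$ is upper semicontinuous for convergence in measure. By Lemma 2.3, the pair $(\mathcal U,b_n)$ is tame. We have $\ell_n\le\Psi_n$ and $\Phi\le\Psi_n+\eta_M$, so Lemma 3.1 gives $\operatorname{gap}(\phi,a)\le\eta_M$. Let $M\to\infty$.

*Upper bound in* (ii). For $M\ge1$, the set $W=\{v\in\mathcal U:v\le M\}$ is weakly compact. Given $u\in\mathcal U$, the intermediate value theorem provides $c\in[0,1]$ such that $v=\min\{\max\{u,c\},M\}$ has integral one. Then $v\in W$ and $\|u-v\|_1=2\int(u-M)_+\,d\mu\le2\eta_M$. Hence $\omega_0(\mathcal U)\le2\eta$, and Theorem 4.1 applies. □

One might now expect $\Gamma$ to agree, up to constants, with one of the standard measures of weak noncompactness. It agrees with neither.

**Theorem 4.3.** *Let $Y$ be nonreflexive and let $0<\varepsilon<1$.*

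(i) *The unit ball of $\ell_2(\ell_1)$ contains a closed convex set $\mathcal U$ with $\Gamma(\mathcal U)\ge1/2$ such that every point of $\overline{\mathcal U}^{\,w^*}$ is within $\varepsilon$ of a point of $\mathcal U$. In particular, $\operatorname{wk}(\mathcal U)\le\varepsilon$.*

(ii) *For some equivalent norm on $\ell_1$, the unit ball contains a closed convex set $\mathcal U$ with $\omega(\mathcal U)=1$ and $\Gamma(\mathcal U)\le\varepsilon$.*

*Proof.* (i) Fix an integer $N\ge\varepsilon^{-2}$. Let $I=\bigcup_{k=1}^N\mathbb N^k$. Write $|t|$ for the length of $t\in I$, and $tj$ for $t$ followed by $j$. Let $Z=\ell_2(I;\ell_1)$ with the norm
$$\|z\|=\Big(\frac1N\sum_{t\in I}\|z_t\|_1^2\Big)^{1/2}.$$
This space is isometric to $\ell_2(\ell_1)$. Let $D$ consist of the arrays $p\in P$ satisfying

$$\sum_{|t|=1}m_t(p)^2\le1,\qquad\Big(\sum_{j\le J}m_{tj}(p)^2\Big)^{1/2}\le\sum_{i\le J}p_{t,i}\quad(|t|<N,\ J\in\mathbb N).\tag{4.3}$$

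The set $D$ is closed and convex in $P$, and contains $0$. On $D$ we have $\sum_jm_{tj}^2\le m_t^2$, and hence $\sum_{|t|=k}m_t^2\le1$ for every $k\le N$. So $D$ is also a closed convex subset of $B_Z$. We take $\mathcal U=D$ and define
$$g(p,u)=\frac1N\sum_{t\in I}\ \sum_{i\le j}p_{t,i}\,u_{t,j}.$$
The $t$-th inner sum is bounded in absolute value by $m_t(p)\|u_t\|_1$. By the Cauchy–Schwarz inequality, $g(p,\cdot)$ is a linear functional of norm at most one. For the same reason, the series converges uniformly in $p\in D$ when $u$ is fixed, so the affine function $g(\cdot,u)$ is continuous in the topology of $P$. Adding $s\mathbf 1_{t,i}$ to $p$ changes $g(p,u)$ by $\frac sN\sum_{j\ge i}u_{t,j}$. Thus (3.4) holds.

Let $p$ be saturated, and write $m_t=m_t(p)$. If $\sum_{|t|=1}m_t^2<1$, then all rows of length one are free, which is impossible. Suppose next that $\sum_jm_{tj}^2<m_t^2$ for some $t$ with $|t|<N$. Choose $s>0$ and $J_0$ with
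$$\Big(\sum_jm_{tj}^2\Big)^{1/2}+s\le\sum_{i\le J_0}p_{t,i}.$$
Add mass $s$ anywhere in a row $tj$ with $j\ge J_0$. The constraints in (4.3) indexed by $(t,J)$ are unchanged for $J<j$, and remain valid for $J\ge j$ by the triangle inequality. All other constraints in (4.3) are unchanged or relaxed, and $m_{tj}+s\le1$. So infinitely many rows are free, again a contradiction.

It follows that $\sum_{|t|=k}m_t^2=1$ for every $k\le N$, and
$$g(p,p)\ge\frac1{2N}\sum_{t\in I}m_t^2=\frac12 .$$
Since $g(0,\cdot)=0$, Lemma 3.2 gives $\Gamma(\mathcal U)\ge1/2$.

Now let $\zeta=(\zeta_t)$ belong to the weak\* closure of $\mathcal U$ in $Z^{**}=\ell_2(I;\ell_\infty^*)$. Each $\zeta_t$ is a positive functional on $\ell_\infty$. Put $p_{t,i}=\zeta_t(\mathbf 1_{\{i\}})$ and $c_t=\zeta_t(\mathbf 1_{\mathbb N})$. The functional $\zeta_t-p_t$ is positive and has norm $c_t-m_t(p)$. Passing to the weak\* limit in (4.3) gives
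$$\sum_{|t|=1}c_t^2\le1,\qquad\Big(\sum_{j\le J}c_{tj}^2\Big)^{1/2}\le\sum_{i\le J}p_{t,i}.$$
As $m_t(p)\le c_t$, we have $p\in\mathcal U$. Moreover,
$$\|\zeta_t-p_t\|^2\le c_t^2-m_t(p)^2\le c_t^2-\sum_jc_{tj}^2,$$
where the last sum is omitted for $|t|=N$. Summation over $t$ telescopes and gives $\sum_t\|\zeta_t-p_t\|^2\le1$. Hence $\|\zeta-p\|\le N^{-1/2}\le\varepsilon$.

(ii) This example is in the spirit of the renormings used by Astala and Tylli [3]. Give $\ell_1$ the norm $(1-\varepsilon)\|\cdot\|_\infty+\varepsilon\|\cdot\|_1$, and let $\mathcal U=\{u\ge0:\sum_iu_i\le1\}$. A weakly compact set $W$ is norm compact by Schur's theorem, so $\sup_{z\in W}|z_k|\to0$. The distance from the $k$-th unit vector to $W$ is therefore at least $1-o(1)$, and $\omega(\mathcal U)=1$.

Given a nonexpansive family and a robust optimal solution, take $\bar u_n$ and $\ell_n$ from Theorem 2.1. Put
$$b_n(u)=\varepsilon\sum_i(u_i-\bar u_{n,i})_+\in[0,\varepsilon].$$
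If $z^k\to z$ in the supremum norm within $\mathcal U$, the argument for (4.2) gives $b_n(z^k)-\varepsilon\|z^k-z\|_1\to b_n(z)$. So the sets (3.1) are convex and closed in $c_0$. Since $\mathcal U$ is weakly compact as a subset of $c_0$, the pair $(\mathcal U,b_n)$ is tame. We have $\ell_n\le\Psi_n$ and $\Phi\le\Psi_n+\varepsilon$, and Lemma 3.1 gives $\Gamma(\mathcal U)\le\varepsilon$. □

**Remark 4.1.** For the set in Theorem 4.3(i), the minimax theorem holds up to $\varepsilon$ in the following sense. If $\phi$ is nonexpansive and $\ell\le\Phi$ is affine, then $\ell-\varepsilon\le\phi_u$ for a single $u\in\mathcal U$. Indeed, form the convex sets $L(w,\delta)$ as in the proof of Lemma 3.1, with $V_n=\mathcal U$ and $b_n=0$. They have the finite intersection property, so their weak\* closures share a point $\zeta$. A point $u\in\mathcal U$ with $\|u-\zeta\|\le\varepsilon$ has distance at most $\varepsilon$ from each of them, by the Hahn–Banach theorem, and hence $\phi_u\ge\ell-\varepsilon$. Thus a small minimax defect does not imply a small gap.

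Our last example compares two ambiguity sets from distributionally robust optimization.

**Example 4.1.** Let $Y$ be nonreflexive, $Z=L^1[0,1]$ and $r>0$. Among the probability densities, consider the two relative entropy balls
$$\mathcal U_1=\Big\{u:\int u\log u\le r\Big\},\qquad\mathcal U_2=\Big\{u:-\int\log u\le r\Big\}.$$
Both are convex, and both are closed by Fatou's lemma. The set $\mathcal U_1$ is uniformly integrable, hence weakly compact.

The set $\mathcal U_2$ is stable under truncation, because $v=\min\{\max\{u,c\},M\}$ satisfies $\log u-\log v\le(u-v)/v\le u-v$. Let $A$ have measure $\delta\in(0,1)$, and let $s=\int_Au$ for some $u\in\mathcal U_2$. Jensen's inequality gives
$$-\int\log u\ge\delta\log\frac\delta s+(1-\delta)\log\frac{1-\delta}{1-s},$$
with equality when $u$ is constant on $A$ and on its complement. Letting $\delta\to0$ in (4.1), we find $\eta(\mathcal U_2)=1-e^{-r}$. Theorems 3.2 and 4.2 now give
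$$\Gamma(\mathcal U_1)=0,\qquad\Gamma(\mathcal U_2)=2(1-e^{-r}).$$
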